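# Secure Linear Regression with Nearly Optimal Communication for Large Samples and High Precision

Claude

*Autonomous unpublished manuscript*

Several parties hold different variables on the same $n$ cases and want the least squares or ridge coefficients of the pooled data. The protocol of Hall, Fienberg, and Nardi first builds the data covariance matrix, at a cost per case that grows with the number of covariates. We give a protocol that never builds this matrix. Under Paillier's assumption it is secure against every semi-honest coalition, and the law of its output depends, up to negligible error, only on the exact coefficients. Suppose that the response has mean square at most one, and that $\sigma^2$ is a public lower bound on the eigenvalues of the normal equations. The protocol attains root mean square error $\delta/\sigma$ by sending $(2+\varepsilon)n\log_2(1/\delta)$ bits over each link of a tree joining the parties, provided $n$ and $1/\delta$ exceed a polynomial, depending on $\varepsilon$, in the other parameters. In this range the constant 2 cannot be lowered, even without security, if every party holds at least two covariates recorded to enough digits.

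*Key words:* Communication complexity; homomorphic encryption; private approximation; ridge regression; vertically partitioned data.

## 1. Introduction

Agencies that record different facts about the same people can often fit a better model together than alone, but may be forbidden to pool their files. Karr et al. (2009) compute and publish the matrix $X^TX$. Hall, Fienberg, and Nardi (2011) showed how to keep this matrix hidden, using Paillier encryption to compute a fixed point approximation to the coefficients. For $n$ cases and $p\ll n$ covariates split by columns, they identify the construction of $X^TX$ as the dominant cost. It takes on the order of $np^2$ secure multiplications.

Later work improved the solver, using garbled circuits (Nikolaenko et al. 2013; Gascón et al. 2017) or exact arithmetic (Giacomelli et al. 2018; Blom et al. 2019). These protocols still form $X^TX$. Secret sharing the data (Mohassel and Zhang 2017), or sending them under fully homomorphic encryption, also transmits on the order of $np$ numbers. Iterative protocols exchange vectors of length $n$ instead, in the clear (van Kesteren et al. 2019) or encrypted (Hardy et al. 2017). They disclose intermediate values, and their number of passes depends on the conditioning.

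Communication has also been studied without security. Vempala et al. (2020) and Ghadiri et al. (2024) treat data split by rows. For arbitrary splits among $K$ parties, Li et al. (2023) approximate the least squares objective within a factor $1+\epsilon$ using $\tilde O(Kp^2+Kp/\epsilon)$ bits. This guarantees a numerical error below the sampling error only when $\epsilon$ is of order $1/n$, where the bound is again of order $np$. A recent preprint (arXiv:2612.12417) finds the order $Kn\log n$ for attaining statistical precision in a range of sparse regression problems split by columns.

We give a secure protocol whose leading cost is $2\log_2(1/\delta)$ bits per case on each link. Here $\delta$ is the numerical error as a fraction of a public bound on the standard errors. The number of covariates, the word length and the key length enter the cost per case only through their logarithms. For large $n$ and $1/\delta$ we prove a lower bound with the same leading constant. We also show that in this range, for two parties with equally many columns, forming $X^TX$ is more expensive by a factor of order $p$.

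Several ingredients are borrowed. Preconditioning by a sample of randomly rotated rows follows Ailon and Chazelle (2006) and Rokhlin and Tygert (2008); see also Pilanci and Wainwright (2016). Transmitting successive differences is common in quantized optimization (Magnússon et al. 2020). Reading an inner product from a product of packed numbers appears in Yasuda et al. (2013). Feigenbaum et al. (2006) observed that approximation errors can leak information. Indyk and Woodruff (2006) prevent this with hidden samples, and Madeira and Muthukrishnan (2009) with nearly unbiased estimators. Our contribution is a refinement scheme that sends each digit of the residual vector essentially once in each direction, under encryption, together with a private rounding step that needs no further digits, and the matching lower bound.

Section 2 states the results. Sections 3 and 4 construct the protocol, Section 5 counts its cost, and Section 6 proves the lower bounds.

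## 2. Setting

There are $K\ge2$ parties. Party $i$ holds $X_i\in\mathbb R^{n\times p}$ and $y_i\in\mathbb R^n$, and the pooled data are $X=\sum_iX_i$ and $y=\sum_iy_i$. This covers every partition of the entries. For a public $\lambda\ge0$ the target is

$$\hat\beta=A^{-1}X^Ty,\qquad A=X^TX+\lambda I. \tag{1}$$

All input entries, and $\lambda$, are multiples of $2^{-\ell}$ of magnitude below $2^\ell$. We call the input *valid* if

$$\|y\|^2\le n,\qquad A\succeq\sigma^2I, \tag{2}$$

where $\sigma\in[2^{-\ell},2^\ell]$ is a public power of two. The first condition fixes the units of the response. The second is automatic if $\sigma^2\le\lambda$. For unit noise variance, $1/\sigma$ bounds the standard errors. Given a power of two $\delta\le1/2$, we require an output $\tilde\beta$ with

$$\mathbb E(\tilde\beta_j-\hat\beta_j)^2\le\delta^2/\sigma^2\quad\text{for all } j \text{ and all valid inputs.} \tag{3}$$

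The expectation is over the coins of the protocol. We assume no statistical model for the data.

To say what may be learned, put $h=\delta/(4\sigma)$ and let $\eta_1,\dots,\eta_p$ be independent standard logistic variables. The *ideal output* has coordinates

$$h\,\lfloor\hat\beta_j/h+\eta_j\rceil,\quad\text{clipped to }[-n/\sigma,\,n/\sigma], \tag{4}$$

where $\lfloor\cdot\rceil$ rounds to the nearest integer. Its law depends on the data only through $\hat\beta$.

We use the usual definition of semi-honest security (Goldreich 2004). For every fixed coalition of at most $K-1$ parties, an efficient simulator receives the coalition's inputs and the ideal output. The simulated view and the ideal output must be jointly computationally indistinguishable from the real view and the real output.

Let $k$ be the key length. We take $k$ above a sufficiently large absolute constant, and in security statements all sizes are polynomial in $k$. Logarithms are to base 2, and constants in $O(\cdot)$ are absolute. Define

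$$\Lambda=\text{the least power of two that is at least }Kp\ell k\log(n/\delta),\qquad \nu=1+\frac{\log(1/\delta)}{\log n}.$$

**Theorem 1.** *Assume that decisional composite residuosity is hard, and let the parties be joined by any tree. There is a protocol, with no trusted party or setup, that on valid inputs computes (4) with semi-honest security and satisfies (3). Each link carries, in both directions together, at most*

$$2n\log(1/\delta)+O(\nu n\log\Lambda)+\Lambda^{O(1)}$$

*bits. The protocol makes $O(\nu)$ passes over the tree and runs in time $n\Lambda^{O(1)}$.*

**Theorem 2.** *Let $\lambda=0$, $2K\le p\le n/2$ and $2^\ell\ge\max\{2\sigma,\,n,\,n/(\sigma\delta)\}$. Suppose $X$ is split by columns, each party has at least two columns, and one party has $y$. There is a distribution on valid inputs with the following property. In any protocol, secure or not, by which some designated party attains (3), the expected number of bits crossing any division of the parties into two nonempty groups is at least*

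$$2\,(n-O(p))\log(1/\delta)-O(n\log K).$$

Thus for every $\varepsilon>0$ there is a $c_\varepsilon$ such that, when $n\ge\Lambda^{c_\varepsilon}$ and $1/\delta\ge\Lambda^{c_\varepsilon}$, both bounds lie within $(2\pm\varepsilon)n\log(1/\delta)$. In that range, under the hypotheses of Theorem 2, the leading constant is optimal on every link of a tree, and in particular for two parties. On an arbitrary network, summing Theorem 2 over single parties shows that our total is optimal to leading order within a factor $2-2/K$.

We use two published tools.

* **Encryption** (Paillier 1999; Damgård and Jurik 2001). For a $k$-bit RSA modulus $N$ and a power $P$ of $N$ of polynomial length, there is a public key scheme with plaintexts modulo $P$ and ciphertexts modulo $NP$. It is semantically secure under our assumption. Multiplying ciphertexts adds their plaintexts. Multiplying a ciphertext by a fresh encryption of zero gives a fresh encryption of the same plaintext.
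* **Circuit evaluation** (Goldreich et al. 1987; Beaver et al. 1990; Ben-Efraim et al. 2016). Given oblivious transfer, which Paillier encryption provides, a randomized Boolean circuit of size $s$ can be evaluated securely against any semi-honest coalition. This takes $O(1)$ rounds and $s(Kk)^{O(1)}$ bits and time. Messages between nonadjacent parties are encrypted and relayed along the tree.

We describe the protocol with the help of a *center*, an imaginary trusted participant. Each of its actions is really a secure circuit evaluation, and its memory is kept in random XOR shares held by all parties. The center generates the encryption key, and it alone can decrypt. By repetition, key generation and the sampling of encryption coins fail with total probability at most $2^{-\Lambda}$. Parties rerandomize every ciphertext that they send.

## 3. Protocols for Samples and Products

The center is expensive to emulate, so it may handle only a small fraction of the data. Let $L=\Lambda^c$, where $c\ge1$ is an absolute integer constant fixed in Section 5, and let $C=\Lambda^5L$. We assume $n\ge C^5$. Smaller $n$ is treated in Section 5.

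### 3.1. Preparing the Data

Let $n'$ be the largest power of four not exceeding $n/\Lambda$. Append zero rows until $n'$ divides the number of rows. This multiplies $n$ by at most $1+1/\Lambda$. Until Section 6, $n$ denotes the padded number, except in the clipping interval of (4). We have $n'\ge n/(8\Lambda)$, and $L^2$ divides $n$.

Party 1 announces $n$ random signs. Each party multiplies its rows by these signs and applies the orthonormal Hadamard matrix of order $n'$ to each run of $n'$ rows. This orthogonal transformation preserves (1) and (2), and we keep the names $X$ and $y$.

Write $U=XA^{-1/2}$ and $\|b\|_A=\|A^{1/2}b\|$. The columns of $U$, and $y/\sqrt n$, have norm at most one. By Hoeffding's inequality, an entry of such a vector exceeds $x$ in magnitude after the transformation with probability at most $2e^{-n'x^2/2}$. Hence, except with probability $2n(p+1)e^{-\Lambda}$,

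$$\max_{a,j}|U_{aj}|\le4\Lambda/\sqrt n,\qquad\|y\|_\infty\le4\Lambda. \tag{5}$$

We assume (5) until Section 4.3. Since $16p\le\Lambda$, it implies

$$\|Xb\|_\infty\le\frac{\Lambda^2}{4\sqrt n}\|b\|_A\quad\text{for all } b. \tag{6}$$

Next each party expands its entries into signed binary digits, writing $[X_i\;y_i]=Z_iG$. Here $Z_i\in\{-1,0,1\}^{n\times d}$ with $d=(p+1)(2\ell+\log n')$, and $G$ is the public matrix of place values. Put $Z=\sum_iZ_i$. Its entries have magnitude at most $K$, and $Kd\le\Lambda$, so

$$\|Zu\|_\infty\le\Lambda\|u\|_\infty. \tag{7}$$

The refinement will take $T$ steps in base $B$, where

$$\tau=\log(256C/\delta),\qquad T=\lceil5\tau/\log n\rceil,\qquad B=2^{\lceil\tau/T\rceil}.$$

Since $2\le B\le2n^{1/5}$ and $C\le n^{1/5}$, we have

$$6CB\le\sqrt n,\qquad CB^{-T}\le\sigma h/64,\qquad T\log B\le\tau+T. \tag{8}$$

Also $T=O(\nu)$ and $T\le\Lambda$.

### 3.2. Hidden Samples

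Divide the rows into *strata* of $L^2$ rows, and each stratum into $L$ *lines* of $L$ rows. A *sample* $S$ consists of one line from each stratum, chosen uniformly and independently by the center.

The center obtains the sampled rows of $Z$ by the retrieval method of Kushilevitz and Ostrovsky (1997). For each stratum it publishes $L$ ciphertexts encrypting the indicator of the chosen line. From these, Party $i$ homomorphically computes encryptions of the $Ld$ entries of $Z_i$ on that line. The center decrypts them and adds over $i$.

For fixed $f\in\mathbb R^n$, the quantity $L\sum_{a\in S}f_a$ has mean $\sum_af_a$. It is a sum of $n/L^2$ independent terms, each bounded by $L^2\|f\|_\infty$. Hoeffding's inequality gives

$$\Pr\Big(\Big|L\sum_{a\in S}f_a-\sum_af_a\Big|>\Lambda L\sqrt n\,\|f\|_\infty\Big)\le2e^{-\Lambda}. \tag{9}$$

### 3.3. Products

The next protocol gives the center $Z^TZu$ for a secret integer vector $u$. Its cost depends on the size of $Zu$, although $u$ itself may be much larger. Set

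$$Q=4KL^2\Lambda^2B,\qquad R=16K\Lambda L^2Q,$$

and let the plaintext modulus $P$ be the least power of $N$ that is at least $R^{\Lambda+1}$. Split each stratum into *blocks* of $\Lambda$ rows. Number the rows within a block by $a=1,\dots,\Lambda$, and let $w_a=\lfloor P/(QR^{a-1})\rfloor$.

> * **Input** The center has $u\in\mathbb Z^d$ with $\|Zu\|_\infty\le\Lambda^2B$.
> * **Step 1** The center publishes encryptions of the entries of $\bar u=u\bmod Q\in\{0,\dots,Q-1\}^d$.
> * **Step 2** For each block, Party $i$ computes an encryption of $\sum_aw_a(Z_i\bar u)_a$. These are multiplied together on the way up the tree, and the product is sent back down.
> * **Step 3** For each column $j$ and each block, Party $i$ raises that product to the power $\sum_b(Z_i)_{bj}R^{b-1}$. It multiplies the results over the blocks of each stratum and gives them to the center.
> * **Step 4** For each stratum and each $j$, the center multiplies the $K$ ciphertexts and decrypts a value $V$. It takes the residue of $\lfloor QV/P\rceil$ modulo $Q$ that is least in magnitude.
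> * **Output** For each $j$, the center adds these residues over the strata.

*Fig. 1. A protocol for multiplying a secret vector by $Z^TZ$*

**Lemma 1.** *The output of Figure 1 is exactly $Z^TZu$. Step 2 sends $2n(\log B+O(\log\Lambda))$ bits over each link.*

*Proof.* Put $z=Z\bar u$. Then $z\equiv Zu\pmod Q$, and $\|z\|_\infty\le\Lambda Q$ by (7). Modulo 1, a block contributes

$$\frac1P\Big(\sum_aw_az_a\Big)\Big(\sum_bZ_{bj}R^{b-1}\Big)$$

to $V/P$. Removing the floor from one $w_a$ changes this by at most $2K\Lambda QR^{\Lambda-1}/P\le2K\Lambda/R$. Without the floors, the contribution is $\sum_{a,b}z_aZ_{bj}R^{b-a}/Q$.

The terms with $b>a$ are integers, because $Q$ divides $R$. For each $a$, the terms with $b<a$ total at most $2K\Lambda/R$ in magnitude. Over a stratum the two kinds of error therefore add up to at most $4K\Lambda L^2/R=1/(4Q)$. It follows that

$$\lfloor QV/P\rceil\equiv\sum_{a\in\text{stratum}}Z_{aj}(Zu)_a\pmod Q.$$

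The right side has magnitude at most $L^2K\Lambda^2B=Q/4$, so Step 4 recovers it exactly.

In Step 2 each link carries $2n/\Lambda$ ciphertexts, each of at most $(\Lambda+1)\log R+2k+1$ bits. Since $\log R\le\Lambda$, $k\le\Lambda$ and $\log R=\log B+O(\log\Lambda)$, the count follows. ∎

## 4. A Protocol for Secure Linear Regression

### 4.1. Refining the Residual

Write $x_a^T$ and $U_a^T$ for the rows of $X$ and $U$, and let $\hat r=y-X\hat\beta$. The center keeps an estimate $b$ of $\hat\beta$. It also keeps a short description of an estimate $s$ of $\hat r$, for which it knows $X^Ts$ exactly. We call $b$ and $s$ *$t$-accurate* if, respectively,

$$\|b-\hat\beta\|_A\le\sqrt n\,B^{-t},\qquad\|s-\hat r\|_\infty\le\tfrac12\Lambda^2B^{-t}.$$

For a sample $S$ define

$$A_S=L\sum_{a\in S}x_ax_a^T+\lambda I,\qquad E_S=A^{-1/2}A_SA^{-1/2}-I=L\sum_{a\in S}U_aU_a^T-U^TU,$$

$$\xi_S=L\sum_{a\in S}U_a(\hat r-s)_a-U^T(\hat r-s).$$

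Given a $t$-accurate $s$, call $S$ *good* if $\|E_S\|\le C/\sqrt n$ and $\|\xi_S\|\le CB^{-t}$.

**Lemma 2.** *For a fixed $t$-accurate $s$, a fresh sample is good with probability at least $1-2^{-\Lambda}$. Moreover $\mathbb E\xi_S=0$, and $\|\xi_S\|\le C\sqrt n\,B^{-t}$ for every $S$.*

*Proof.* Apply (9) to each entry, using (5). Except with probability $2(p^2+p)e^{-\Lambda}\le2^{-\Lambda}$, the entries of $E_S$ are at most $16\Lambda^3L/\sqrt n$ in magnitude, and those of $\xi_S$ are at most $2\Lambda^4LB^{-t}$. Multiplying by $p$ and $\sqrt p$ respectively bounds the two norms as required. The mean is zero because the sample sums are unbiased. Finally, the deviation in (9) never exceeds $2n\|f\|_\infty$, so always $\|\xi_S\|\le4\sqrt p\,\Lambda^3\sqrt n\,B^{-t}$. ∎

The center draws one sample $S_0$ as a preconditioner. With a further sample $S$ it makes the update

$$b^+=b+A_{S_0}^{-1}\Big(X^Ts+L\sum_{a\in S}x_a(y_a-x_a^Tb-s_a)-\lambda b\Big). \tag{10}$$

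If $A_{S_0}$ is singular, the identity is used in its place.

Since $X^T\hat r=\lambda\hat\beta$, the bracket in (10) equals $A^{1/2}\xi_S-A_S(b-\hat\beta)$. For invertible $A_{S_0}$, the error $e=A^{1/2}(b-\hat\beta)$ therefore obeys

$$e^+=(I+E_{S_0})^{-1}\big((E_{S_0}-E_S)e+\xi_S\big). \tag{11}$$

Suppose that $\|E_{S_0}\|\le C/\sqrt n$, that $b$ and $s$ are $t$-accurate, and that $S$ is good. The inverse in (11) has norm at most 2, so

$$\|b^+-\hat\beta\|_A\le6CB^{-t}. \tag{12}$$

By (8), $b^+$ is then $(t+1)$-accurate.

The iteration starts from $b_0=0$, $v_0=0$ and $s_0=0$. For $t=1,\dots,T$, the center obtains $b_t$ from $(b_{t-1},s_{t-1})$ by (10) with a fresh sample. It then sets

$$v_t=\Big\lfloor B^tG\binom{-b_t}{1}\Big\rceil,\qquad u_t=v_t-Bv_{t-1},\qquad s_t=B^{-t}Zv_t, \tag{13}$$

and runs Figure 1 on $u_t$.

The vector $s_t$ is never written down. Its entries on sampled rows can be computed from $v_t$. The center also has $Z^TZv_t=BZ^TZv_{t-1}+Z^TZu_t$, and $X^Ts_t$ consists of the first $p$ entries of $B^{-t}G^TZ^TZv_t$.

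**Lemma 3.** *Suppose that $S_0$ is good for $s_0$, and that each later sample is good for the vector $s$ with which it is used. Then $b_t$ and $s_t$ are $t$-accurate for all $t\le T$, and every $u_t$ meets the input condition of Figure 1.*

*Proof.* We have $\|\hat\beta\|_A=\|U^Ty\|\le\sqrt n$. By (5) and (6), $\|\hat r\|_\infty\le4\Lambda+\Lambda^2/4\le\Lambda^2/2$. This settles $t=0$.

Suppose the claim holds through $t-1$. By Lemma 1 the center has the correct $X^Ts_{t-1}$, so $b_t$ is $t$-accurate by (12). By (7), $\|s_t-(y-Xb_t)\|_\infty\le\Lambda B^{-t}$. By (6), $\|X(b_t-\hat\beta)\|_\infty\le\Lambda^2B^{-t}/4$. Hence $s_t$ is $t$-accurate. Finally,

$$\|Zu_t\|_\infty=B^t\|s_t-s_{t-1}\|_\infty\le\tfrac12\Lambda^2(1+B)\le\Lambda^2B.\qquad∎$$

### 4.2. Hiding the Numerical Error

The error $b_T-\hat\beta$ depends on the data, so $b_T$ cannot be released. Making that error negligible by more refinement would raise the cost per case. Instead we remove its bias using samples alone.

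A *chain* starts from $b_T$ and applies (10) $\Lambda$ times, with fresh samples and with $s=s_T$ held fixed. It makes no call to Figure 1.

**Lemma 4.** *Fix a run of the iteration satisfying the hypothesis of Lemma 3. Conditional on all samples of a chain being good, its endpoint $b$ satisfies*

$$\|b-\hat\beta\|\le h/10,\qquad\|\mathbb Eb-\hat\beta\|\le2^{-\Lambda}\sqrt n\,h.$$

*Proof.* By (12), every point of the chain is $T$-accurate. By (2) and (8), the endpoint satisfies $\|b-\hat\beta\|\le6CB^{-T}/\sigma\le h/10$.

Whether a sample is good depends on $s_T$, but not on the current point of the chain. The samples therefore remain independent and identically distributed after conditioning. Let $\bar E$ and $\bar\xi$ be the conditional means of $E_S$ and $\xi_S$. Then $\|\bar E\|\le C/\sqrt n$. Since $\xi_S$ has unconditional mean zero, Lemma 2 gives $\|\bar\xi\|\le2\cdot2^{-\Lambda}C\sqrt n\,B^{-T}$.

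Taking expectations in (11), and using $4C/\sqrt n\le1/2$, we get

$$\|\mathbb Ee^+\|\le\tfrac12\|\mathbb Ee\|+2\|\bar\xi\|.$$

After $\Lambda$ steps, $\|\mathbb Ee\|\le2^{-\Lambda}\sqrt n\,B^{-T}+4\|\bar\xi\|\le9\cdot2^{-\Lambda}C\sqrt n\,B^{-T}$. Divide by $\sigma$ and apply (8). ∎

The variance of an endpoint still depends on the data. The next lemma removes this dependence. It estimates a power series by products of independent copies, a device familiar from Bernoulli factories (Nacu and Peres 2005).

**Lemma 5.** *Let $\Theta_0,\dots,\Theta_\Lambda$ be independent, identically distributed rationals of $\Lambda^{O(1)}$ bits, always within $1/10$ of a number $\theta$, and with mean $\theta'$. A randomized circuit of size $\Lambda^{O(1)}$, given only these variables, outputs an integer whose law is within total variation distance $O(2^{-\Lambda})+|\theta-\theta'|/4$ of the law of $\lfloor\theta+\eta\rceil$, where $\eta$ is standard logistic.*

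*Proof.* The logistic density is $g(x)=1/(4\cosh^2(x/2))$. For real $x$ and complex $|\zeta|\le1$, taking real parts gives

$$|\cosh((x+\zeta)/2)|\ge e^{-1/2}\cos(1/2)\cosh(x/2).$$

Thus $|g(x+\zeta)|\le4g(x)$, and Cauchy's estimate yields $|g^{(i)}(x)|/i!\le4g(x)$. Define

$$\tilde g(x)=g(x)+\sum_{i=1}^\Lambda\frac{g^{(i)}(x)}{i!}\prod_{a=1}^i(\Theta_0-\Theta_a).$$

The sum integrates to zero, and its magnitude is at most $4g(x)\sum_{i\ge1}5^{-i}=g(x)$. So $\tilde g$ is a probability density with $\tilde g\le2g$. Draw $x$ from it and output $\lfloor\Theta_0+x\rceil$.

Given $\Theta_0$, independence makes $\mathbb E\tilde g(x)$ the Taylor polynomial of degree $\Lambda$ for $g(x+\Theta_0-\theta')$. The remainder has integral of absolute value at most $4\sum_{i>\Lambda}5^{-i}=5^{-\Lambda}$. Hence $\Theta_0+x$ is within total variation distance $5^{-\Lambda}$ of $\theta'+\eta$. Replacing $\theta'$ by $\theta$ costs at most $|\theta-\theta'|/4$, because $g$ is unimodal with maximum $1/4$.

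It remains to implement the draw. The mass outside $|x|\le\Lambda$ is at most $4e^{-\Lambda}$, which leaves $O(\Lambda)$ possible outputs. Their probabilities are rational linear combinations of values of $F(x)=1/(1+e^{-x})$ and its first $\Lambda$ derivatives. Since $F'=F(1-F)$, these derivatives are polynomials in $F$ with coefficients of $O(\Lambda\log\Lambda)$ bits. All the probabilities can therefore be computed to $2\Lambda$ binary places, and sampled from, in size $\Lambda^{O(1)}$. ∎

### 4.3. The Complete Protocol

> * **Input** Party $i$ has $(X_i,y_i)$, and the pooled input is valid.
> * **Step 1** The parties prepare their data as in Section 3.1. The center generates a key and draws $S_0$.
> * **Step 2** The center runs the $T$ refinement steps (10) and (13).
> * **Step 3** For each coordinate $j$, the center runs $\Lambda+1$ independent chains. The samples for all chains are fetched in parallel.
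> * **Step 4** For each $j$, the center divides the $j$th coordinates of the corresponding endpoints by $h$ and applies Lemma 5.
> * **Output** The center multiplies the results by $h$, clips them as in (4), and announces them.

*Fig. 2. A protocol for secure linear and ridge regression*

We begin with correctness. At most $\Lambda^3$ samples are drawn. By (5) and Lemma 2, the signs and all the samples are good except with probability $O(n\Lambda^32^{-\Lambda})$. Condition on such signs, on such a run of Step 2, and on the chain samples being good. The chains are then independent, so Lemmas 4 and 5 apply independently to the $p$ coordinates. The output is consequently within total variation distance

$$O(n\Lambda^32^{-\Lambda})\le2^{-\Lambda/2} \tag{14}$$

of (4). This holds jointly with the signs and the public key, of which (4) is independent.

The clipping interval contains $\hat\beta_j$, since $\|\hat\beta\|\le\|y\|/\sigma$. The ideal output thus has root mean square error at most $h(\pi/\sqrt3+1/2)<0.6\,\delta/\sigma$. The distance (14) adds at most $2^{-\Lambda/2}(2n/\sigma)^2\le\delta^2/(2\sigma^2)$ to the mean square error. This proves (3).

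For security, the composition theorem (Goldreich 2004) lets us treat the center as a real trusted party, since a coalition's shares of its memory are uniform. The coalition sees its own inputs and coins, the signs, the public key, the output, and a fixed number of ciphertexts of fixed length. Each ciphertext received from the center or from an honest party is a fresh encryption.

All the plaintexts, including those that the center decrypts, can be computed from the inputs, the signs, the public key and the center's sampling coins. So can the output. The whole experiment can therefore be run without the secret key. By semantic security, we may replace every ciphertext sent to the coalition from outside by an encryption of zero, while computing the output as before.

After this replacement, the view apart from the output is independent of the center's sampling coins. By (14), we may then replace the output by (4). The resulting view is produced by a simulator that draws the signs and a key, supplies encryptions of zero, runs the coalition's program, and appends the ideal output. This proves security.

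## 5. Scalability

We first count the center's work. Each sample involves $n/L$ rows and $O(\Lambda n/L)$ ciphertexts. Each run of Figure 1 involves $O(\Lambda n/L^2)$ ciphertexts at the center. There are at most $\Lambda^3$ samples and $\Lambda$ such runs.

Every number that the center handles has $\Lambda^{O(1)}$ bits, with an exponent that does not depend on $c$. For ciphertexts, this holds because $L^2\le n$ and $B\le n$ give $\log R\le\Lambda$. For the iterates, the center uses exact rational arithmetic. It inverts one matrix, and each iterate comes from at most $2\Lambda$ successive affine updates and roundings whose coefficients have $\Lambda^{O(1)}$ bits. These bounds hold even if a sample is bad, since Figure 1 always returns integers of magnitude at most $nQ$.

The center spends $\Lambda^{O(1)}$ gates on each ciphertext and each sampled row, and $\Lambda^{O(1)}$ gates on everything else. Emulating it, including its inputs, its outputs and all relaying, therefore costs at most $(n/L)\Lambda^{c_0}$ bits, for an absolute integer $c_0\ge1$ independent of $c$. We fix $c=c_0$, which makes this at most $n$ bits.

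The only other messages are the $n$ signs and those of Step 2 of Figure 1. By Lemma 1 and (8), each link carries at most

$$2nT(\log B+O(\log\Lambda))+O(n)=2n\log(1/\delta)+O(\nu n\log\Lambda)$$

bits. Padding adds $O(n)$ to the leading term, because $\log(1/\delta)\le\Lambda$. Each refinement step takes $O(1)$ passes over the tree, and so does the rest of the protocol. With the fast Hadamard transform, the local work is $\Lambda^{O(1)}$ per row.

Finally, if $n<C^5$, the center receives all the inputs and computes $\hat\beta$ exactly. It applies Lemma 5 with every $\Theta_a$ equal to $\hat\beta_j/h$. This costs $\Lambda^{O(1)}$ and completes the proof of Theorem 1. ∎

## 6. Lower Bounds

We use the standard model of communication complexity. Parties have unlimited computing power and shared coins, silence carries no information, and the possible transcripts across a division form a prefix-free set.

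The next lemma rests on the Gaussian maximum entropy bound. Related inequalities for independent vectors are due to Lutwak et al. (2004), and Ordentlich and Polyanskiy (2024) study noninteractive compression for inner products.

**Lemma 6.** *Two players hold independent uniform vectors $\alpha,\gamma\in[-1,1]^q$ and exchange $H$ bits on average. Suppose the transcript and shared coins determine a matrix $M$ with $|\det M|\ge2^{-q}$, and a number $\tilde V$. Then*

$$\mathbb E(\tilde V-\alpha^TM\gamma)^2\ge\frac{q\,2^{-2H/q}}{(\pi e)^2}.$$

*Proof.* Fix the coins and a transcript of probability $\omega>0$. The inputs producing it form a product set of volume $4^q\omega$. So $\alpha$ and $\gamma$ are conditionally independent, and their differential entropies sum to $\log(4^q\omega)$. The Gaussian law maximizes entropy for a given covariance, so their conditional covariance matrices satisfy

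$$\det\Sigma_\alpha\det\Sigma_\gamma\ge(4^q\omega)^2/(2\pi e)^{2q}.$$

Expand $\alpha^TM\gamma$ about the two means. The bilinear term is uncorrelated with the linear terms. By the inequality of arithmetic and geometric means, the conditional variance is thus at least

$$\operatorname{tr}(\Sigma_\alpha M\Sigma_\gamma M^T)\ge q\big(\det\Sigma_\alpha\det\Sigma_\gamma\,(\det M)^2\big)^{1/q}\ge\frac{q\,\omega^{2/q}}{(\pi e)^2}.$$

Since transcripts are prefix-free, $\mathbb E\log(1/\omega)\le H$. Jensen's inequality finishes the proof. ∎

*Proof of Theorem 2.* Put $m=n-p$, $\rho=(8Kn)^{-1/2}$ and $\epsilon=\delta\sqrt{8K/n}$. Let $\mu$ be the largest power of two with $2K\mu^2\le n$, so that $\delta/\mu\le\epsilon$. Order the columns so that each party holds two of the first $2K$.

Draw $W$ uniformly from $[-1,1]^{m\times2K}$. Round the entries of $\sigma\rho W$ toward zero to multiples of $2^{-\ell}$, and call the result $\sigma\rho W'$. By the hypothesis on $\ell$, the entries of $W-W'$ are at most $\epsilon$ in magnitude. Let

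$$X=\sigma\begin{pmatrix}I_p\\ [\,\rho W'\;\;0\,]\end{pmatrix},$$

and let $y$ equal $\mu$ in its first $2K$ entries and zero elsewhere. This input is valid.

Let $\theta$ consist of the first $2K$ entries of $\sigma\hat\beta/\mu$. The normal equations read

$$(I+\rho^2W'^TW')\theta=\mathbf 1.$$

The entries of $\rho^2W'^TW'$ are at most $1/(8K)$ in magnitude, so its absolute row sums are at most $1/4$. Hence $\theta\in[2/3,4/3]^{2K}$.

The designated party clips the corresponding entries of $\sigma\tilde\beta/\mu$ to this interval, rounds them within it to accuracy $\epsilon$, and announces the result $\tilde\theta$. By (3), each entry of $\tilde\theta-\theta$ has root mean square at most $2\epsilon$. Therefore each entry of

$$\Delta=(I+\rho^2W^TW)\tilde\theta-\mathbf 1=(I+\rho^2W'^TW')(\tilde\theta-\theta)+\rho^2(W^TW-W'^TW')\tilde\theta$$

has root mean square at most $4\epsilon$.

Now fix a division of the parties. Relabel so that columns $W_1,W_2$ belong to a party on one side, and $W_3,W_4$ to a party on the other. Treat the remaining columns as shared coins. Two players holding $\alpha=(W_1,W_2)$ and $\gamma=(W_3,W_4)$ can then simulate the two sides. Collecting the terms that involve both players gives

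$$\Delta_1+\Delta_3=f+f'+\rho^2\alpha^TM\gamma,\qquad M=\begin{pmatrix}\tilde\theta_1+\tilde\theta_3&\tilde\theta_4\\ \tilde\theta_2&0\end{pmatrix}\otimes I_m.$$

Here $f$ and $f'$ are of size $O(1)$, and are known to the first and second player respectively. The players announce them to accuracy $\epsilon$. All the announcements together cost $O(K\log(n/\delta))$ bits.

The transcript now determines $M$, and $|\det M|=(\tilde\theta_2\tilde\theta_4)^m\ge2^{-2m}$. The announced value of $-(f+f')/\rho^2$ estimates $\alpha^TM\gamma$ with mean square error $O(\epsilon^2/\rho^4)=O(K^3\delta^2n)$. Lemma 6 with $q=2m\ge n$ gives

$$H\ge2m\log(1/\delta)-O(n\log K).$$

Subtracting the announcements, which cost $O(p\log(1/\delta)+n\log K)$, proves the theorem. ∎

The same lemma shows why the earlier protocols cannot reach this rate.

**Proposition 3.** *Let two parties each hold $p/2$ columns of $X$, with arbitrary admissible entries in $[-1,1]$, and let $2^\ell\ge n/\delta$. A protocol by which one party estimates every entry of $X^TX$ with root mean square error at most $\delta\sqrt n$ must, on some input, send at least $(np/2-O(1))\log(1/\delta)-O(np\log p)$ bits on average.*

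*Proof.* Stack each party's columns into a vector of length $q=np/2$, obtained by rounding a uniform vector $\alpha$ or $\gamma$. Rounding changes each entry of $X^TX$ by at most $2\delta$. The trace of the estimated off-diagonal block therefore estimates $\alpha^T\gamma$ with root mean square error $O(p\delta\sqrt n)$. After clipping to $[-q,q]$, it can be announced to accuracy $\delta$ in $O(\log(np/\delta))$ bits. Apply Lemma 6 with $M=I$. ∎

The bound also applies to protocols that produce shares or encryptions of $X^TX$, less the cost of opening them. When $n$ and $1/\delta$ are large powers of $\Lambda$, it exceeds the cost in Theorem 1 by a factor approaching $p/4$, whatever cryptography is used.

## 7. Discussion

For large samples at high precision, semi-honest security adds nothing to the leading communication cost of regression on vertically partitioned data over a tree. That cost is the cost of sending one column in each direction, to the accuracy requested. The conditioning affects it only through the choice of $\delta$.

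The result is asymptotic. We have not optimized the exponent $c$ or implemented the protocol, and we claim no speedup at the sample size of the experiment of Hall et al. (2011). For data split by rows, existing protocols already avoid any cost per case and should be preferred. Our protocol releases the coefficients only, and its privacy guarantee assumes (2). As in the earlier work, it does not limit what the coefficients themselves reveal.

Two gaps remain. For constant $\delta$ we send $O(\log\Lambda)$ bits per case, and we do not know whether a constant number suffices under the same assumption. On a complete network with three or more parties, the leading constant of the total cost lies between $K$ and $2(K-1)$.
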